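# Fully Nonlinear Meta-learning: Minimax Rates and the Price of Task-specific Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning uses $N$ source tasks, with $n$ samples each, to learn a representation $\Gamma$ shared by regression functions $f_i=g_i\circ\Gamma$. Known guarantees for nonlinear $\Gamma$ stop improving once $N$ is large relative to $n$, which has been attributed to task-specific biases that do not average out. We determine the cost of these biases when the representation and the links are both nonparametric and each task has its own unknown input density. Let the links be $\beta$-smooth on $[0,1]^s$, and let $\Gamma$ range over a class with entropy $\varepsilon^{-q}$. For $s>4\beta$ and $q>s+2$, the contribution of pre-training to the minimax target risk is, up to constants,
$$(Nn)^{-1/(q+2)}+(Nn^2)^{-1/(q+s/\beta)}$$
for every $N\ge s$ and $n\ge 2s+4$. Bias therefore changes the exponent of $N$ but never stops further tasks from helping. For $s<4\beta$ we also find the exact number of tasks at which the exponent changes. The estimator uses the unlabeled inputs to locate the few directions in which the aggregated bias can be large.

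## 1 Introduction

A common model of pre-training assumes that $N$ source tasks and a target task have regression functions $g_i\circ\Gamma$. The representation $\Gamma$ is shared and complex, while the links $g_i$ are task-specific and depend on only $s$ variables. If $\Gamma$ is learned well, the target becomes an $s$-dimensional regression problem. The central question is how the error in $\Gamma$ scales with $N$ and $n$.

Meunier, Li, Gretton and Kpotufe [12] studied this question for linear links and a representation built from a reproducing kernel Hilbert space (RKHS). They identified the main obstacle: nonparametric estimates are biased in each task, and aggregation reduces only their variance. Their rate improves with $Nn$ until $N$ reaches a power of $n$, and then saturates. They asked for lower bounds, for representations beyond the RKHS setting, and for a finer account of the bias–variance trade-off.

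We address these questions for the general model $g_i\circ\Gamma$, in which the links are nonparametric as well. Bias is then present even if $\Gamma$ is known, because $n$ observations cannot resolve a link at fine scales. Let the class of representations have entropy $\varepsilon^{-q}$ with $q>s+2$; for $\alpha$-smooth maps of $d$ variables, $q=d/\alpha$. The benchmark is the *pooled rate* $(Nn)^{-1/(q+2)}$, which corresponds to $Nn$ direct noisy observations of $\Gamma$. For $s\ne4\beta$ we prove the following.

- **A sharp threshold.** The pooled rate is attainable if and only if $N\lesssim n^{(q+2)/\chi-1}$, where $\chi=\max\{s/(2\beta),\,s/\beta-2\}$.
- **The rate beyond it.** For $s>4\beta$, the optimal rate past the threshold is $(Nn^2)^{-1/(q+s/\beta)}$. It depends on the number of pairs of observations that share a task.
- **No saturation.** With only $2s+4$ samples per task, the error decreases polynomially in $N$, however large $N$ is.

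The lower bounds concern the target excess risk and hold for all procedures, including those that fine-tune $\Gamma$ on the target data.

The upper bound rests on one observation. Unresolved detail in the links can imitate a change in $\Gamma$ only if it is correlated, across tasks, with detail in the input densities. The relevant directions must then carry weight in a second-moment operator of those densities. This operator can be estimated without labels, and its trace does not depend on the complexity of $\Gamma$. A biased statistic that uses all the data can therefore reduce the class to a short list. A nearly unbiased statistic, based on the few pairs of inputs that almost share a value of $\Gamma$, then selects from the list.

### Related Work

For linear representations, rates and lower bounds appear in [7, 10, 14, 17]. Cai, Chakraborty and Kpotufe [4] obtain sharp rates for a shared linear subspace, including single-index links under Gaussian inputs.

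For nonlinear representations, Maurer et al. [11], Du et al. [7] and Zhang et al. [20] analyze empirical risk minimization with linear links, the last allowing task-specific input laws. Tripuraneni et al. [16] and Xu and Tewari [19] allow nonlinear links under a common input law. These bounds all pay for fitting each link from its own $n$ samples, a cost that does not vanish as $N\to\infty$. Our results remove this term and give matching lower bounds. Our assumptions and those of [12] are not nested: we allow nonlinear links and far larger classes of representations, but require comparable input densities.

The links are infinite-dimensional incidental parameters in the sense of Neyman and Scott [13], and several of our tools come from semiparametric statistics. Differencing observations with nearly equal index values is a device of Ahn and Powell [1]. Grouping a pair with interpolation nodes follows Aronow and Lopatto [2] and Dobriban et al. [6], who estimate a noise variance under a rough design. Priors that couple the density with the regression function are due to Robins et al. [15]; see also [2].

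We also use selection from a net by pairwise tests [3], and the cross-fitted outer products of [10, 12], here applied to input densities. The principle that a large bias must show in a second moment is familiar from robust mean estimation [5]. The screening argument built from these ingredients and the resulting rates are, to our knowledge, new.

## 2 Background & Notations

**Function Spaces.** Let $(\mathcal X,\nu)$ be a known probability space and $\mathcal U=[0,1]^s$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(\nu)$ norm and $\|\cdot\|_\infty$ for the essential supremum. Fix $\beta>1$ and $\ell=\lceil\beta\rceil-1$. The space $C^\beta$ consists of functions whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder, with the usual norm.

**Piecewise Polynomials.** A *level-$j$ cube* is a dyadic subcube of $\mathcal U$ of side $2^{-j}$. Let $\mathcal P_j$ be the space of functions that are polynomials of degree at most $\ell$ on each such cube. Let $(e_\lambda)$ be an $L_2(du)$-orthonormal basis of $\mathcal P_j$, each element supported on one cube. The kernel $\Pi_j(u,v)=\sum_\lambda e_\lambda(u)e_\lambda(v)$ is bounded by $C2^{js}$ and vanishes unless $u$ and $v$ share a cube.

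**Further Notations.** The symbols $c,C,\lesssim,\asymp$ refer to constants that do not depend on $N$, $n$ or $n_T$. We write $a\wedge b=\min\{a,b\}$.

## 3 Meta-learning with Nonlinear Links

### 3.1 Population Set-up

We observe independent i.i.d. samples of size $n$ from each source law $\mu_1,\dots,\mu_N$ on $\mathcal X\times[-1,1]$, and of size $n_T$ from a target law $\mu_T$. Let $\mathcal G$ be a known class of measurable maps $\mathcal X\to\mathcal U$.

**Assumption 1.** There is $\Gamma\in\mathcal G$ such that, for each $i\in[N]\cup\{T\}$, the regression function of $\mu_i$ is $f_i=g_i\circ\Gamma$ with $\|g_i\|_{C^\beta}\le L$. The input marginal of $\mu_i$ has an unknown $\nu$-density $\rho_i$ with values in $[1/\kappa,\kappa]$, where $\kappa>1$.

The densities need not be smooth, and the noise may depend on the task and the input.

**Assumption 2 (Source Richness).** For some $\gamma>0$ and all $u,v\in\mathcal U$,
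$$\frac1N\sum_{i=1}^N\big(g_i(u)-g_i(v)\big)^2\ge\gamma|u-v|^2 .$$

For linear links $g_i(u)=w_i\cdot u$, this is the usual lower bound on the eigenvalues of $N^{-1}\sum_iw_iw_i^\top$.

We study the minimax excess risk
$$\mathfrak R=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_T\|_{L_2(\mu_T)},$$
where $\hat f$ may use all samples and the supremum is over laws satisfying Assumptions 1 and 2.

### 3.2 Learning Set-up

**Source tasks: pre-training.** We first estimate $\Gamma$ to a small constant accuracy. We then halve the error repeatedly, using two fresh batches of tasks in each round.

1. *Screening.* For each candidate in a net around the current estimate, correlate its residuals with the directions leading to the other candidates. Discard it if some correlation exceeds a bound on the bias computed from the inputs alone.
2. *Selection.* For each remaining candidate $\Gamma'$, find pairs of inputs in the same task with nearly equal values of $\Gamma'$. Keep the candidate for which the label differences in these pairs are least predictable.

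The statistics are given in (4), (6) and (9).

**Target task: inference.** We regress the target labels on piecewise polynomials of $\hat\Gamma(X)$, using the estimator of Forster and Warmuth [8].

## 4 Main Results

### 4.1 Regularity Assumptions

**Assumption 3.** There are $A\ge1$ and $q>0$ such that:

- (a) for $\varepsilon\in(0,1]$, $\mathcal G$ is covered by at most $\exp(A\varepsilon^{-q})$ balls of $\|\cdot\|_\infty$-radius $\varepsilon$;
- (b) for $\Gamma\in\mathcal G$ and $X\sim\nu$, $\Gamma(X)$ has a density on $\mathcal U$ with values in $[1/A,A]$;
- (c) for $\Gamma,\Gamma'\in\mathcal G$, we have $\|\Gamma-\Gamma'\|\le A\,\|\Gamma-\mathbb E_\nu[\Gamma\mid\Gamma']\|$.

Part (c) is a normalization. The links can absorb a change of latent coordinates, and (c) says quantitatively that $\mathcal G$ contains only one version of each representation. The next condition says that the exponent $q$ is attained. Only the lower bound uses it.

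**Assumption 4.** For all small $\varepsilon$, there are $\Gamma_1,\dots,\Gamma_M\in\mathcal G$ with $\log M\ge\varepsilon^{-q}/A$ and $\varepsilon\le\|\Gamma_m-\Gamma_{m'}\|\le\|\Gamma_m-\Gamma_{m'}\|_\infty\le A\varepsilon$ for $m\ne m'$.

### 4.2 Main Theorems

**Theorem 1 (Inference).** Under Assumption 1, let $\hat\Gamma:\mathcal X\to\mathcal U$ be independent of the target sample. The inference step gives
$$\mathbb E\|\hat f-f_T\|^2_{L_2(\mu_T)}\lesssim n_T^{-2\beta/(2\beta+s)}+\mathbb E\|\hat\Gamma-\Gamma\|^2 .$$

This is standard, and reduces the problem to pre-training. Define
$$\chi=\max\Big\{\frac s{2\beta},\ \frac s\beta-2\Big\},\qquad \theta=\max\Big\{1,\frac{4\beta}s\Big\},\qquad \mathcal I_\vartheta(\varepsilon)=Nn\,\varepsilon^2\,(1\wedge n\varepsilon^{\chi})^{\vartheta}.$$

**Theorem 2 (Pre-training).** Let Assumptions 1–3 hold with $q>s+2$, $s\ne4\beta$ and $n\ge2s+4$. If $\varepsilon\in(0,1]$ satisfies $\mathcal I_\theta(\varepsilon)\ge\varepsilon^{-q}$, there is an estimator $\hat\Gamma\in\mathcal G$ with $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim\varepsilon^2$.

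**Theorem 3 (Lower bound).** Let Assumptions 3 and 4 hold, let $N\ge s$, and let $\gamma\le\gamma_0$ for a constant $\gamma_0(s,\beta,L)>0$. If $\varepsilon\in(0,1]$ satisfies $\mathcal I_1(\varepsilon)\le\varepsilon^{-q}$ and $n_T\varepsilon^2\le\varepsilon^{-q}$, then
$$\mathfrak R\gtrsim n_T^{-\beta/(2\beta+s)}+\varepsilon .$$

**Corollary 1.** Under the assumptions of Theorems 2 and 3, put
$$N_*=n^{(q+2)/\chi-1},\qquad \mathcal E(\varepsilon)=n_T^{-\beta/(2\beta+s)}+\big(\varepsilon\wedge n_T^{-1/(q+2)}\big).$$

**A. Small number of tasks.** If $N\le N_*$, then $\mathfrak R\asymp\mathcal E\big((Nn)^{-1/(q+2)}\big)$.

**B. Large number of tasks.** Let $N>N_*$.

- B.1. If $s>4\beta$, then $\mathfrak R\asymp\mathcal E\big((Nn^2)^{-1/(q+s/\beta)}\big)$.
- B.2. If $s<4\beta$, then $\mathcal E\big((Nn^2)^{-1/(q+2+\chi)}\big)\lesssim\mathfrak R\lesssim\mathcal E\big((Nn^{1+4\beta/s})^{-1/(q+4)}\big)$.

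The first term of $\mathcal E$ is the rate when $\Gamma$ is known. The cap $n_T^{-1/(q+2)}$ is the rate without source tasks.

**Remark 1 (The threshold is sharp).** In both B.1 and B.2, the argument of $\mathcal E$ in the lower bound equals the pooled rate times $(N/N_*)^{\chi/((q+2)(q+2+\chi))}$. The pooled rate is therefore attainable for all $n_T$ exactly when $N\lesssim N_*$.

**Regimes of Gain.** For $s>4\beta$, the target is learned at the same rate as with known $\Gamma$ if and only if
$$Nn\gtrsim n_T^{\beta(q+2)/(2\beta+s)}\qquad\text{and}\qquad Nn^2\gtrsim n_T^{(\beta q+s)/(2\beta+s)} .$$
Both conditions can be met with $n$ fixed. The next result shows that the second one is caused by the unknown input densities.

**Proposition 1 (Known densities).** Let Assumptions 1–3 hold with $n\ge2s+4$. If $\rho_1,\dots,\rho_N$ are known, there is an estimator with $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim(Nn)^{-2/(q+2)}$ for every $N$.

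**Example 1 (Smooth representations).** Let $\nu$ be uniform on $\mathcal U\times[0,1]^{d-s}$, with $d>s$, and fix $\alpha\ge1$ and $A_0>1$. Consider maps $\Psi(v,z)\in\mathcal U$ such that

- $\Psi(v,z)-v$ has $C^\alpha$ norm at most $A_0$;
- each $\Psi(\cdot,z)$ is an $A_0$-bi-Lipschitz bijection of $\mathcal U$;
- $\int\Psi(v,z)\,dz=v$.

Let $\mathcal G$ consist of the maps $\Gamma(\cdot,z)=\Psi(\cdot,z)^{-1}$. The level sets of $\Gamma$ are smooth graphs over $z$, each labeled by its mean position. Assumptions 3 and 4 hold with $q=d/\alpha$, so Corollary 1 applies when $d>(s+2)\alpha$. For $s>4\beta$, the pre-training rate is
$$(Nn)^{-\frac{\alpha}{2\alpha+d}}+(Nn^2)^{-\frac{\alpha\beta}{\beta d+\alpha s}} .$$

## 5 Analysis Outline

Theorem 2 follows by iterating the next statement.

**Proposition 2 (Halving).** Under the assumptions of Theorem 2, there are $\delta_0,c_1,K_1>0$ with the following property. Let $\delta\le\delta_0$, and let $\Gamma_0\in\mathcal G$ be fixed with $\|\Gamma-\Gamma_0\|\le\delta$. Suppose we have two independent batches of at least $N$ tasks, each batch satisfying Assumption 2, and that $\mathcal I:=\mathcal I_\theta(\delta)\ge K_1\delta^{-q}$. Then we can construct $\hat\Gamma\in\mathcal G$ with $\|\hat\Gamma-\Gamma\|\le\delta/2$ with probability at least $1-4\exp(-c_1\mathcal I\delta^{s+2})$.

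The exponents arise as follows.

- *Where the bias can be.* At level $j$, a link has detail of size $b_j=2^{-j\beta}$. To imitate a change of size $\delta$ in $\Gamma$, this detail must correlate with density fluctuations of size $\delta/b_j$. These fluctuations give weight $(\delta/b_j)^2$ to that direction in a second-moment operator $\mathcal C_j$.
- *The cost of locating it.* About $Nn^22^{-js}$ pairs share a task and a level-$j$ cube. Detecting such weights uniformly over the net requires $Nn^22^{-js}(\delta/b_j)^4\gtrsim\delta^{-q}$. For $s>4\beta$ the hardest level has $b_j\asymp\delta$, which gives $Nn^2\delta^{s/\beta}\gtrsim\delta^{-q}$.
- *Why this suffices.* The trace of $\mathcal C_j$ is $O(2^{js})$, whatever the value of $q$. The surviving candidates therefore have small entropy, and the $Nn^2\delta^s$ pairs at latent distance $\delta$ are enough to choose among them.

The lower bound uses the same mechanism. We plant correlated detail in the links and the densities so that single observations carry almost no information about $\Gamma$.

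## 6 Conclusion

When links are nonparametric and input densities vary across tasks, bias slows meta-learning beyond a sharp threshold but does not halt it. For $s>4\beta$ and $q>s+2$ we have determined the minimax target risk up to constants. We have not determined the exponent in regime B.2, or the rates for $q\le s+2$. For $s=4\beta$, applying Theorem 2 with a slightly smaller $\beta$ matches Theorem 3 up to an arbitrarily small loss in the exponent. Our estimator searches over nets and uses the model parameters, so efficient and adaptive versions remain to be found.

## References

1. H. Ahn, J. Powell. Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics*, 1993.
2. P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
3. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
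4. T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
5. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
6. E. Dobriban, R. Mukherjee, J. Robins, Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
7. S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
8. J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
9. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
10. W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
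11. A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
12. D. Meunier, Z. Li, A. Gretton, S. Kpotufe. Nonlinear meta-learning can guarantee faster rates. arXiv:2307.10870.
13. J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
14. X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
15. J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
16. N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
17. N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
18. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
19. Z. Xu, A. Tewari. Representation learning beyond linear prediction functions. arXiv:2105.14989.
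20. T. Zhang, B. Lee, I. Ziemann, G. Pappas, N. Matni. Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.

## Appendix

Section A proves the main results, using the lemmas of Sections B and C. The upper bounds involve a small dyadic constant $\eta$, and we put $\zeta=\eta^{(\beta-1)\wedge1}$. Until $\eta$ is fixed at the end of Section A.3, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ do not depend on $\eta$. Those that do carry a subscript $\eta$.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

For any law with $|Y|\le1$ and any linear space $\mathcal F$ of functions, the estimator of [8] has expected squared loss at most that of the best element of $\mathcal F$ plus $C\dim(\mathcal F)/n_T$. Condition on $\hat\Gamma$ and take $\mathcal F=\{p\circ\hat\Gamma:p\in\mathcal P_j\}$. The piecewise Taylor polynomial $p$ of $g_T$ satisfies $|p\circ\hat\Gamma-f_T|\le C(2^{-j\beta}+|\hat\Gamma-\Gamma|)$. Use $\rho_T\le\kappa$ and choose $2^j\asymp n_T^{1/(2\beta+s)}$. ∎

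### A.2 Tuples

Fix $\Gamma_0\in\mathcal G$ such that $\Delta=\Gamma-\Gamma_0$ has $\|\Delta\|_\infty\le\eta^2$. Write $U=\Gamma_0(X)$.

**Construction.** Let $k=\binom{s+\ell}{s}$ if $n\ge\binom{s+\ell}s+2s+4$, and $k=0$ otherwise. Put $n_1=\lfloor n/(k+2s+4)\rfloor$. If $k>0$, let $h$ be the smallest power of $1/2$ with $n_1h^s\ge1$. If $k=0$, let $h=1$. In both cases $h^{-s}\le n_1$ and $h^{-s}\asymp n$. We call the dyadic cubes $B$ of side $h$ *cells*.

In each task, set aside the first $(k+2)n_1$ observations. From the others, reserve $2s+2$ distinct *probes* for each cell, by index. If at least $k+2$ of the observations set aside have $U\in B$, the task supplies a *tuple* for $B$. It consists of the first $k+2$ such observations $(X_1,Y_1),\dots,(X_{k+2},Y_{k+2})$ and the probes of $B$.

Task $i$ supplies a tuple for $B$ with probability $p_{iB}\ge(1-e^{-1/(A\kappa)})^{k+2}$. Given the cells of the observations set aside, the tuples are independent, with laws $\mathbb P_{iB}$. Under $\mathbb P_{iB}$ all entries are independent, the probes have law $\mu_i$, and the others have law $\mu_i(\cdot\mid U\in B)$. In particular, $X_1$ has $\nu$-density $h^{-s}\varrho_{iB}$, where $\varrho_{iB}\asymp1$ on $\{U\in B\}$ and $\varrho_{iB}=0$ elsewhere.

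For a function $F$ of a tuple, put
$$\mathbb AF=\frac{h^s}N\sum_{\text{tuples}}F,\qquad \bar{\mathbb E}F=\mathbb E\,\mathbb AF=\frac{h^s}N\sum_{i,B}p_{iB}\,\mathbb E_{iB}F .$$
Lemma 4 shows that
$$\mathbb P\big(|\mathbb AF-\bar{\mathbb E}F|>\tau\big)\le2\exp\Big(-\frac{cNn\,\tau^2}{\bar{\mathbb E}F^2+\tau\|F\|_\infty}\Big).\tag{1}$$

**Interpolation.** For each of the degrees $1$ and $\ell$, fix small boxes in $\mathcal U$ around a unisolvent set of nodes. Choose them so that the Lagrange polynomials have uniformly bounded coefficients whenever one node is taken from each box. The boxes of a dyadic cube are the rescaled copies.

Let $G$ be the event that $U_3,\dots,U_{k+2}$ fall, in order, in the degree-$\ell$ boxes of $B$. Then $\mathbb P_{iB}(G)\asymp1$. On $G$, let $Q$ be the polynomial interpolating $Y_3,\dots,Y_{k+2}$ at these nodes. If $k=0$, then $G$ always holds and $Q=0$.

**Gradients.** Split the probes into two groups of $s+1$. For $u\in\mathcal U$, consider the event that each group falls, in order, in the degree-1 boxes of the dyadic $\eta$-cube containing $u$. On this event, set $\hat w(u)=\eta^{-2s(s+1)}$, and let $\hat a(u),\hat a'(u)$ be the gradients of the affine functions interpolating the labels of the two groups. Otherwise set all three to zero. They are bounded by $C_\eta$, and below they are always evaluated at $U_1$.

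For task $i$, we have $\pi_i(u):=\mathbb E\hat w(u)\asymp1$. Given the event, $\hat a(u)$ and $\hat a'(u)$ are independent with a common mean $a_i(u)$. Both $\pi_i$ and $a_i$ are constant on $\eta$-cubes.

At the probes, $f_i$ is within $C(\eta\zeta+\eta^2)$ of the tangent plane of $g_i$ at $u$. The Lagrange gradients are $O(1/\eta)$, so $|a_i-\nabla g_i|\le C\zeta$. Assumption 2 implies $N^{-1}\sum_i\nabla g_i\nabla g_i^\top\succeq\gamma\,\mathrm{Id}$. Hence, for small $\eta$,
$$f_i=g_i(U)+a_i(U)\cdot\Delta+O(\zeta|\Delta|),\qquad c\,\mathrm{Id}\preceq\frac1N\sum_ia_ia_i^\top\preceq C\,\mathrm{Id}.\tag{2}$$

### A.3 Proof of Proposition 2

**Step 0: reductions.** We may cut every sample into $\lfloor n/n'\rfloor$ samples of size $n'$ and treat these as separate tasks. This preserves Assumptions 1 and 2. Cutting to $n'=\lfloor\delta^{-\chi}\rfloor$ when $n$ is larger changes $\mathcal I$ by a bounded factor. We may thus assume
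$$n\le\delta^{-\chi},\qquad\mathcal I=Nn^{1+\theta}\delta^{2+\chi\theta}\le Nn\delta^2 .$$
By Lemma 1, we can take $\delta_0\le\eta$ so small that members of $\mathcal G$ within $2\delta_0$ in $L_2(\nu)$ are within $\eta^2$ in $\|\cdot\|_\infty$.

Let $\mathcal D$ be a $\zeta\delta$-net in $\|\cdot\|_\infty$ of the set $\{\Gamma'-\Gamma_0:\Gamma'\in\mathcal G,\ \|\Gamma'-\Gamma_0\|\le\delta\}$, contained in that set. Then $\log|\mathcal D|\le C_\eta\delta^{-q}$, and some $D_*\in\mathcal D$ has $\|D_*-\Delta\|_\infty\le\zeta\delta$. Form tuples from the first batch using $\Gamma_0$.

Let $K=K(\eta)\ge1$ be a constant, chosen in Step 2, and let $b_j=2^{-j\beta}$. Define $j_1$ by $2^{-j_1}=h\wedge\eta$, and let $j_2$ be the largest $j$ with $b_j\ge\delta/K$. Since $\chi<s/\beta$, we have $j_1\le j_2$ for small $\delta_0$.

Set $j_*=j_2$ if $s>4\beta$, and $j_*=j_1$ otherwise. Put $\omega_j=2^{-|4\beta-s||j-j_*|/4}$, so that $\sum_j\omega_j\le C$. Then
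$$Nn^22^{-js}(\delta/b_j)^4\asymp_\eta\mathcal I\,\omega_j^{-4}\qquad(j_1\le j\le j_2).\tag{3}$$
Indeed, both sides are geometric in $j$ with the same ratio. At $j_*$, the left side is of order $Nn^2\delta^{s/\beta}$ in the first case and $Nn^{1+4\beta/s}\delta^4$ in the second. In each case this is $\mathcal I$.

**Step 1: a biased statistic.** For $D,D'\in\mathcal D$, let
$$S_1(D,D')=\mathbb A\Big[\mathbf 1_G\,\hat w\ \hat a\cdot(D'-D)(X_1)\ \big(Y_1-Q(U_1)-\hat a'\cdot D(X_1)\big)\Big].\tag{4}$$
The summand is bounded by $C_\eta|(D'-D)(X_1)|$. By (1), $S_1(D,D')$ is within $\zeta\delta^2$ of its mean, except with probability $2e^{-c_\eta Nn\delta^2}$. When this holds, integrating out the probes and applying (2) gives
$$S_1(D,D')=\langle D'-D,\,D_*-D\rangle_0+\mathsf b(D'-D)+O(\zeta\delta^2).\tag{5}$$
Here
$$\langle\phi,\psi\rangle_0=\frac1N\sum_{i,B}p_{iB}\mathbb P_{iB}(G)\int\pi_i(U)\,(a_i(U)\cdot\phi)\,(a_i(U)\cdot\psi)\,\varrho_{iB}\,d\nu ,$$
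so $\langle\phi,\phi\rangle_0\asymp\|\phi\|^2$ by (2). The bias is the linear functional
$$\mathsf b(\phi)=\frac1N\sum_{i,B}p_{iB}\int\phi\cdot r_{iB}(U)\,\varrho_{iB}\,d\nu,\qquad r_{iB}=\mathbb P_{iB}(G)\,\pi_i\,a_i\,\big(g_i-\mathbb E_{iB}[Q\mid G]\big).$$

**Step 2: bounding the bias through the inputs.** For $j\ge j_1$ and $\phi:\mathcal X\to\mathbb R^s$, put
$$F_j^\phi=h^s\,\Pi_j(U_1,U_2)\,\phi(X_1)\cdot\phi(X_2),\qquad|\phi|_j^2:=\bar{\mathbb E}F_j^\phi=\frac1N\sum_{i,B}p_{iB}\sum_\lambda\Big|\int e_\lambda(U)\,\phi\,\varrho_{iB}\,d\nu\Big|^2 .\tag{6}$$
Thus $|\phi|_j^2=\langle\phi,\mathcal C_j\phi\rangle_{L_2(\nu)}$ for a positive semidefinite operator $\mathcal C_j$. Assumption 3(b) gives $\operatorname{tr}\mathcal C_j\le C\dim\mathcal P_j\le C2^{js}$.

For a level-$j$ cube $I$, write $\sigma_I(\phi)^2=2^{js}\int_{\{U\in I\}}|\phi|^2d\nu$. On $B$, the polynomial $\mathbb E_{iB}[Q\mid G]$ is the sum of the Taylor polynomial of $g_i$, a polynomial bounded by $Ch^\beta$, and a polynomial bounded by $C\sigma_B(\Delta)$. The last two come from interpolating the Taylor remainder and $f_i-g_i(U)$. The same description holds trivially when $k=0$, since then $h=1$.

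Telescoping the piecewise Taylor polynomials of $g_i$ now gives, on $B$,
$$r_{iB}=r^*_{iB}+\sum_{j\ge j_1}r^j_{iB},\qquad|r^*_{iB}|\le C\sigma_B(\Delta),\qquad|r^j_{iB}|\le C_\eta b_j .$$
The coordinates of $r^*_{iB}$ lie in $\mathcal P_{j_1}$, and those of $r^j_{iB}$ in $\mathcal P_j$. Write $\mathsf b=\mathsf b^*+\sum_j\mathsf b^j$ accordingly. Expanding in the basis $(e_\lambda)$ and applying Cauchy–Schwarz,
$$|\mathsf b^*(\phi)|\le C\delta\,|\phi|_{j_1},\qquad|\mathsf b^j(\phi)|\le C_\eta b_j\operatorname{vol}(\mathcal S)^{1/2}\,|\phi|_j .\tag{7}$$
Here $\mathcal S$ is any union of level-$j$ cubes such that $\phi=0$ on $\{U\notin\mathcal S\}$. The first bound uses $\sum_Bh^s\sigma_B(\Delta)^2\le\delta^2$. We also have the direct bound $|\mathsf b^j(\phi)|\le C_\eta b_j\int|\phi|\,d\nu$.

We next truncate the candidates so that these seminorms can be estimated. Let $\mathcal S_{j0}(D)$ be the union of the level-$j$ cubes with $\sigma_I(D)\le\delta$. For $m\ge1$, let $\mathcal S_{jm}(D)$ be the union of those with $2^{m-1}\delta<\sigma_I(D)\le2^m\delta$. Then $\operatorname{vol}\mathcal S_{jm}(D)\le4^{1-m}$, and only $m\le C\log(1/\delta)$ occurs. Put
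$$D^{jm}=D\,\mathbf 1\{|D|\le Kb_j,\ U\in\mathcal S_{jm}(D)\},$$
$$\mathsf d(D,D')=K\delta\,|D-D'|_{j_1}+K\sum_{j=j_1}^{j_2}\sum_m2^{-m}b_j\,|D^{jm}-D'^{jm}|_j .$$

The levels $j>j_2$ contribute at most $C_\eta\delta^2/K$ to $\mathsf b(D'-D)$. So do the parts removed by truncation, because $\sum_jb_j|D|\mathbf 1\{|D|>Kb_j\}\le C|D|^2/K$ pointwise. Apply (7) to the remaining parts and choose $K$ large. This gives
$$|\mathsf b(D'-D)|\le\mathsf d(D,D')+\zeta\delta^2 .\tag{8}$$

**Step 3: estimating $\mathsf d$.** Define $\hat{\mathsf d}$ by replacing each $|\phi|_j^2$ with the positive part of $\mathbb AF_j^\phi$. With $v_j=(2^jh)^s\asymp2^{js}/n$, we have
$$\|F_j^\phi\|_\infty\le Cv_j\|\phi\|_\infty^2,\qquad\bar{\mathbb E}(F_j^\phi)^2\le Cv_j\|\phi\|^2\max_I\sigma_I(\phi)^2 .$$
For $\phi=D^{jm}-D'^{jm}$, these bounds are $C_\eta v_jb_j^2$ and $Cv_j4^m\delta^4$. Apply (1) with $\tau=\xi^2\omega_j^22^m\delta^4/b_j^2$, where $\xi=c\zeta/K$. By (3), the exponent is at least
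$$c_\eta\,Nn\,v_j^{-1}\,\omega_j^4\,(\delta/b_j)^4\ge c_\eta\mathcal I .$$
The resulting error in that term of $\mathsf d$ is at most $K2^{-m}b_j\sqrt\tau=K\xi\omega_j2^{-m/2}\delta^2$.

For the first term of $\mathsf d$, we have $v_{j_1}\le C_\eta$, so the two bounds are $C_\eta$ and $C_\eta\delta^2$. Taking $\tau=\xi^2\delta^2$ gives exponent $c_\eta Nn\delta^2\ge c_\eta\mathcal I$ and error $K\xi\delta^2$.

Sum these errors and take a union bound. If $K_1$ is large, then with probability at least $1-2e^{-c_\eta\mathcal I}$, both (5) and $|\hat{\mathsf d}-\mathsf d|\le\zeta\delta^2$ hold on all of $\mathcal D^2$. We work on this event.

**Step 4: screening leaves a short list.** Say that $D$ *survives* if
$$S_1(D,D')\le\hat{\mathsf d}(D,D')+C_0\zeta\delta^2\quad\text{for all }D'\in\mathcal D .$$
By (5) and (8), $D_*$ survives for a suitable $C_0$ independent of $\eta$.

If $D$ and $D'$ both survive, add (5) for $(D,D')$ and for $(D',D)$. The bias cancels by linearity, and the inner products sum to $\langle D-D',D-D'\rangle_0$. Hence
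$$\|D-D'\|^2\le C_1\big(\mathsf d(D,D')+\zeta\delta^2\big).$$
Take a maximal set of survivors whose pairwise squared distances exceed $2C_1\zeta\delta^2$. Let $\mathcal L\subset\mathcal G$ be the corresponding maps $\Gamma_0+D$. By maximality, some $\Gamma_\dagger\in\mathcal L$ has $\|\Gamma_\dagger-\Gamma\|\le C\sqrt\zeta\,\delta$. Distinct members are at $\mathsf d$-distance greater than $\zeta\delta^2$.

We now bound $|\mathcal L|$. The pseudometric $\mathsf d$ has $R\le C_\eta\log^2(1/\delta)$ terms. Each has the form $w|\tilde D-\tilde D'|_j$, where $w\le K^2b_j$, the function $\tilde D$ depends only on $D$, and $\|\tilde D\|\le\delta$.

For one such term, let $V$ be the span of the eigenvectors of $\mathcal C_j$ with eigenvalue above $(\zeta\delta/(4Rw))^2$. The trace bound, the inequality $b_j\ge\delta/K$ and (3) give
$$\dim V\le C_\eta R^22^{js}(b_j/\delta)^2\le C_\eta R^22^{js}(b_j/\delta)^4\le C_\eta R^2\,Nn^2/\mathcal I .$$
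The component of $\tilde D-\tilde D'$ orthogonal to $V$ contributes at most $\zeta\delta^2/(2R)$ to the term. Since $\|\mathcal C_j\|\le C_\eta\delta^{-s}$, so does the component in $V$ whenever its norm is at most $c_\eta\delta^{s+3}$.

Partition the $\delta$-ball of $V$ into at most $(C_\eta\delta^{-s-2})^{\dim V}$ sets of that diameter. Two members of $\mathcal L$ cannot project into the same set for all $R$ terms. Therefore
$$\log|\mathcal L|\le C_\eta\log^7(1/\delta)\,Nn^2/\mathcal I\le C_\eta\log^7(1/\delta)\,Nn^2\delta^q .$$

**Step 5: selection.** Condition on the first batch. For each $\Gamma'\in\mathcal L$, form tuples from the second batch with $\Gamma'$ in place of $\Gamma_0$. Section A.2 applies because $\|\Gamma-\Gamma'\|\le2\delta$.

Let $r\in(\zeta\delta/2,\zeta\delta]$ be dyadic, so that $r\le h\wedge\eta$. Let $J=(h/r)^s$ if $U_1$ and $U_2$ lie in the same dyadic $r$-cube, and $J=0$ otherwise. Then $\bar{\mathbb E}[J\varphi(X_1)]\asymp\int\varphi\,d\nu$ for $\varphi\ge0$, and likewise for $X_2$. Write $\partial\phi=\phi(X_1)-\phi(X_2)$, and for $\Gamma''\in\mathcal L$ put
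$$S_2(\Gamma',\Gamma'')=\mathbb A\big[J\,\hat w\ \hat a\cdot\partial(\Gamma''-\Gamma')\ (Y_1-Y_2)\big].\tag{9}$$

When $J\ne0$, we have $|g_i(U_1)-g_i(U_2)|\le C\zeta\delta$ and $a_i(U_1)=a_i(U_2)$. By (2),
$$\mathbb ES_2(\Gamma',\Gamma'')=\langle\Gamma''-\Gamma',\,\Gamma-\Gamma'\rangle_{\Gamma'}+O(\zeta\delta^2),\tag{10}$$
where $\langle\phi,\psi\rangle_{\Gamma'}=\bar{\mathbb E}[J\pi_i\,(a_i\cdot\partial\phi)(a_i\cdot\partial\psi)]$. Also by (2),
$$\langle\phi,\phi\rangle_{\Gamma'}\asymp r^{-s}\sum_I\iint_{\{\Gamma'\in I\}^2}|\phi(x)-\phi(x')|^2d\nu\,d\nu\asymp\sum_I\int_{\{\Gamma'\in I\}}|\phi-\phi_I|^2d\nu .$$
Here $I$ runs over the $r$-cubes, and $\phi_I$ is the mean of $\phi$ on $\{\Gamma'\in I\}$. The last sum lies between $\|\phi-\mathbb E_\nu[\phi\mid\Gamma']\|^2$ and $\|\phi\|^2$. Assumption 3(c) then gives
$$\langle\phi,\phi\rangle_{\Gamma'}\le C\|\phi\|^2,\qquad\langle\Gamma-\Gamma',\Gamma-\Gamma'\rangle_{\Gamma'}\ge c\|\Gamma-\Gamma'\|^2 .\tag{11}$$

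The summand in (9) is bounded by $C_\eta(h/r)^s$ and has second moment at most $C_\eta(h/r)^s\delta^2$. By (1), $S_2$ is within $\zeta\delta^2$ of its mean, except with probability $2\exp(-c_\eta Nn^2\delta^{s+2})$. Since $q>s+2$, Step 4 allows a union bound over $\mathcal L^2$ once $\delta_0$ is small. The total failure probability is at most $2\exp(-c_\eta\mathcal I\delta^{s+2})$.

Let $\hat\Gamma$ minimize $\max_{\Gamma''\in\mathcal L}S_2(\cdot,\Gamma'')$ over $\mathcal L$. By (10), (11) and Cauchy–Schwarz,
$$c\|\Gamma-\hat\Gamma\|^2-C\sqrt\zeta\,\delta^2\le S_2(\hat\Gamma,\Gamma_\dagger)\le\max_{\Gamma''}S_2(\Gamma_\dagger,\Gamma'')\le C\sqrt\zeta\,\delta^2 .$$
The constants here do not depend on $\eta$. Fixing $\eta$ small gives $\|\hat\Gamma-\Gamma\|\le\delta/2$. The constants $K$, $\delta_0$ and $K_1$ are then fixed in that order. ∎

### A.4 Proof of Theorem 2

After multiplying $\varepsilon$ by a constant, we may assume $\mathcal I_\theta(\varepsilon)\ge K_2\varepsilon^{-q}$ with $K_2$ as large as we wish. We may also assume that $\varepsilon$ is small, since the loss is bounded. Cut the tasks so that $n\le\varepsilon^{-\chi}$. Then $N\gtrsim\varepsilon^{-q-2+\chi}\ge\varepsilon^{-4}$.

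Let $\delta_t=2^t\varepsilon$, and let $\bar t$ be the largest $t$ with $\delta_t\le\delta_0$. Assign the tasks independently to disjoint batches. A task goes to an initial batch with probability $1/2$, and to each of the two batches of round $t\in[\bar t]$ with probability $2^{-t-2}$. By Lemma 2, except with probability $C\bar te^{-c\varepsilon^{-3}}$, every batch has at least half its expected size and satisfies Assumption 2 with $\gamma/8$. Condition on such an assignment.

Lemma 3 gives an initial estimate with error at most $\delta_0/2\le\delta_{\bar t}$. Apply Proposition 2 for $t=\bar t,\dots,1$, each time conditioning on the earlier batches. Since $\mathcal I_\theta$ is increasing, round $t$ has
$$\mathcal I\ge c\,2^{-t}K_2\,\varepsilon^{-q}\ge K_1\delta_t^{-q},\qquad\mathcal I\delta_t^{s+2}\ge\varepsilon^{-(q-s-2)} .$$
The final error is thus at most $\varepsilon$, except with probability $O(\varepsilon^2)$. ∎

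### A.5 Proof of Theorem 3

We use labels $Y\in\{-1,1\}$. The term $n_T^{-\beta/(2\beta+s)}$ is the classical bound for $s$-dimensional regression. Fix $\Gamma$ and the sources, and let $g_T$ range over signed sums of disjoint bumps. By Assumption 3(b), the usual hypercube argument applies [18, Section 2.6].

For the other term, multiply $\varepsilon$ by a small constant, so that $\mathcal I_1(\varepsilon)+n_T\varepsilon^2\le c_2\varepsilon^{-q}$ with $c_2$ and $\varepsilon$ as small as we wish. Take $\Gamma_1,\dots,\Gamma_M$ from Assumption 4. For some coordinate, at least $M^{1/s}$ of them are $\varepsilon/(3\sqrt s)$-separated in that coordinate. Otherwise, covering each coordinate by a maximal separated set would put two of the maps within $2\varepsilon/3$. Keep only this subfamily, and call the coordinate the first. Let the target have marginal $\nu$ and link $g_T(u)=\lambda_0u_1$, where $\lambda_0=\lambda_0(s,\beta,L)$ is small.

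Let $g_i^0(u)=\lambda_0u_{l(i)}$, where $l(i)$ cycles through $[s]$. These links satisfy Assumption 2 with constant $\lambda_0^2/(2s)$. Perturbations with sufficiently small $C^\beta$ norm preserve it with $\gamma_0=\lambda_0^2/(8s)$. They also keep the links in the $L$-ball and bounded by $1/2$.

Let $\mathbb Q_i$ be the law with marginal $\nu$ and regression function $f^0=g_i^0\circ\Gamma_1$. For each $m$ and $i$, we construct a random task with representation $\Gamma_m$ whose $n$-sample mixture law $\mathbb P_{m,i}$ satisfies
$$\mathrm{KL}(\mathbb P_{m,i}\,\|\,\mathbb Q_i^{\otimes n})\le C\min\big\{n\varepsilon^2,\ n^2\varepsilon^{s/\beta},\ n^2\varepsilon^{2+s/(2\beta)}\big\}=C\,\mathcal I_1(\varepsilon)/N .\tag{12}$$
The link $g_i^0$ with density $1$ gives the first bound.

For the other two, take $\psi\in C_c^\infty(\mathbb R^s)$ with $\sum_{z\in\mathbb Z^s}\psi(\cdot-z)^2=1$. Let $a\in[C_2\varepsilon,\sqrt\varepsilon]$, and define $h$ by $a=c_3h^\beta$. With independent uniform signs $\xi_z$, put
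$$W(u)=\sum_z\xi_z\psi(u/h-z),\qquad V=W\circ\Gamma_m,\qquad e=g_i^0\circ\Gamma_m-f^0 .$$
Then $|V|\le C$, $\mathbb EV=0$, $\mathbb EV^2=1$ and $|e|\le C\varepsilon$. Take the link and the density
$$g=g_i^0+aW,\qquad\rho=1-\frac1a\Big(eV-\int eV\,d\nu\Big).$$
These are admissible for every choice of signs if $c_3$ is small and $C_2$ is large. The regression function is $f=f^0+e+aV$. We have $\mathbb E\rho=1$ and
$$\mathbb E[\rho f](x)=f^0(x)+\int e(x')\,\mathbb E[V(x)V(x')]\,d\nu(x')=f^0(x)+O(\varepsilon h^s),$$
because the covariance vanishes unless $|\Gamma_m(x)-\Gamma_m(x')|\le Ch$.

Let $\Lambda(x,y)=\rho(x)(1+yf(x))/(1+yf^0(x))$ be the likelihood ratio of one observation with respect to $\mathbb Q_i$. Put $\sigma=\varepsilon/a$, so that $\sigma\ge\sqrt\varepsilon\ge a$. Then $|\Lambda-1|\le C\sigma$ and $|\mathbb E\Lambda-1|\le C\varepsilon h^s$.

Let $\Lambda'$ be an independent copy of $\Lambda$, and let $Z=\int(\Lambda-1)(\Lambda'-1)\,d\mathbb Q_i$. Bounding KL by the logarithm of the second moment of the likelihood ratio gives
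$$\mathrm{KL}(\mathbb P_{m,i}\,\|\,\mathbb Q_i^{\otimes n})\le\log\mathbb E(1+Z)^n\le\log\mathbb Ee^{nZ}.$$
Here $\mathbb EZ\le C\varepsilon^2h^{2s}\le C\sigma^4h^s$. Flipping one sign changes $\Lambda$ by $O(\sigma)$ on a set of measure $O(h^s)$, and by $O(\sigma h^s)$ elsewhere. It therefore changes $Z$ by $O(\sigma^2h^s)$. There are $O(h^{-s})$ relevant signs, so the bounded differences bound on the moment generating function yields
$$\log\mathbb Ee^{nZ}\le n\,\mathbb EZ+Cn^2\sigma^4h^s\le Cn^2a^{s/\beta}(\varepsilon/a)^4 .$$
The choices $a=C_2\varepsilon$ and $a=\sqrt\varepsilon$ complete the proof of (12).

Draw the source tasks independently. Under hypothesis $m$, the law of all the data is within KL divergence $C(\mathcal I_1(\varepsilon)+n_T\varepsilon^2)\le Cc_2\varepsilon^{-q}$ of a law that does not depend on $m$. There are at least $\exp(\varepsilon^{-q}/(As))$ hypotheses, and their target regression functions are $c\varepsilon$-separated. For small $c_2$, Fano's inequality gives $\mathfrak R\gtrsim\varepsilon$. ∎

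### A.6 Proofs of Corollary 1, Proposition 1 and Example 1

*Corollary 1.* The equation $\mathcal I_\vartheta(\varepsilon)=\varepsilon^{-q}$ has solution $(Nn)^{-1/(q+2)}$ if $N\le N_*$, and $(Nn^{1+\vartheta})^{-1/(q+2+\chi\vartheta)}$ otherwise. For the lower bounds, apply Theorem 3 to the minimum of $n_T^{-1/(q+2)}$ and the solution for $\vartheta=1$. For the upper bounds, apply Theorems 1 and 2 to the solution for $\vartheta=\theta$.

It remains to attain $n_T^{-1/(q+2)}$ without sources. The class of functions $g\circ\Gamma$ has $\|\cdot\|_\infty$-entropy $O(\varepsilon^{-q}+\varepsilon^{-s/\beta})=O(\varepsilon^{-q})$. Least squares over an $\varepsilon$-net therefore has mean squared error $O(\varepsilon^2+\varepsilon^{-q}/n_T)$. ∎

*Proposition 1.* Cut the tasks to size $2s+4$, so that $h=1$ and each task is one tuple. Skip the screening and set $\mathcal L=\Gamma_0+\mathcal D$. In Step 5, write $\phi^\circ=\phi-\mathbb E_\nu[\phi\mid\Gamma']$ and replace the summand of (9) by
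$$\rho_i(X_1)^{-1}\,\hat w\ \hat a\cdot(\Gamma''-\Gamma')^\circ(X_1)\ Y_1 .$$
The term $g_i(U)$ in (2) now contributes exactly zero to the mean. Thus (10) and (11) hold with
$$\langle\phi,\psi\rangle_{\Gamma'}=\frac1N\sum_i\int\pi_i\,(a_i\cdot\phi^\circ)(a_i\cdot\psi^\circ)\,d\nu .$$
The exponent in (1) is $c_\eta N\delta^2$, so halving succeeds once $N\delta^2\ge K_1\delta^{-q}$. Iterate as in Section A.4. ∎

*Example 1.* At $x=(\Psi'(v,z),z)$ we have $|\Gamma(x)-\Gamma'(x)|\asymp|\Psi(v,z)-\Psi'(v,z)|$. This change of variables has Jacobian bounded above and below. Hence (b) holds, and distances between maps $\Gamma$ are comparable to distances between maps $\Psi$ in both norms. The classical entropy bound for Hölder balls gives (a).

For (c), let $\psi(v)=\mathbb E_\nu[\Gamma\mid\Gamma'=v]$. At the same point $x$, we have $|\Psi'(v,z)-\Psi(\psi(v),z)|\le A_0|\Gamma(x)-\psi(v)|$. Integrating over $z$ and using the normalization gives
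$$|v-\psi(v)|\le A_0\int|\Gamma(x)-\psi(v)|\,dz .$$
Hence $\|\Gamma'-\psi(\Gamma')\|\le C\|\Gamma-\psi(\Gamma')\|$, and (c) follows from the triangle inequality.

For Assumption 4, add signed smooth bumps to the first coordinate of $\Psi(v,z)=v$. Give them height $C\varepsilon$, zero integral in $z$, and supports inside disjoint cubes of side $C'\varepsilon^{1/\alpha}$, with $C'$ large. The resulting maps are admissible, and the Varshamov–Gilbert lemma supplies the required family. ∎

## B Auxiliary Results

**Lemma 1.** For each $\eta_0>0$ there is a finite partition of $\mathcal X$, up to a null set, into sets $P$ of positive measure such that every $\Gamma'\in\mathcal G$ is within $\eta_0$ of its mean $\Gamma'_P$ almost everywhere on $P$. In particular, for $\Gamma',\Gamma''\in\mathcal G$,
$$\|\Gamma'-\Gamma''\|_\infty\le2\eta_0+\|\Gamma'-\Gamma''\|\max_P\nu(P)^{-1/2}.$$

*Proof.* Take a finite $\eta_0/4$-cover of $\mathcal G$. Partition $\mathcal X$ so that each center oscillates by at most $\eta_0/2$ on each part. The display follows from $|\Gamma'_P-\Gamma''_P|\le\nu(P)^{-1/2}\|\Gamma'-\Gamma''\|$. ∎

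**Lemma 2.** Retain each task independently with probability $p$. With probability at least $1-Ce^{-cpN}$, between $pN/2$ and $2pN$ tasks are retained, and they satisfy Assumption 2 with $\gamma/8$.

*Proof.* With $e=(v-u)/|v-u|$, we have
$$\frac{(g_i(u)-g_i(v))^2}{|u-v|^2}=\Big(\int_0^1\nabla g_i(u+t(v-u))\cdot e\,dt\Big)^2 .$$
These functions of $(u,v,e)$ are uniformly bounded and equicontinuous. A bounded number of pairs $(u,v)$ therefore represents every pair to within $\gamma/8$, simultaneously for all $i$. By Chernoff's bound, the count lies in the stated range and the retained sum is at least $pN\gamma/2$ at each representative pair. The retained average there is then at least $\gamma/4$. ∎

**Lemma 3 (Initial estimate).** Let $n\ge4$ and $\delta>0$. There is an estimator $\Gamma_0\in\mathcal G$ with $\|\Gamma_0-\Gamma\|\le\delta$ with probability at least $1-C_\delta e^{-c_\delta N}$.

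*Proof.* Use the partition of Lemma 1 and the first four observations of each task. Let $\hat\Theta(P,P')$ be the average over tasks of
$$\frac{\mathbf 1\{X_1,X_3\in P,\ X_2,X_4\in P'\}\,(Y_1-Y_2)(Y_3-Y_4)}{\nu(P)^2\nu(P')^2}.$$
Its mean $\Theta$ is within a factor $\kappa^4$ of $N^{-1}\sum_i(\mathbb E_{\mu_i}[Y\mid P]-\mathbb E_{\mu_i}[Y\mid P'])^2$. Since $\mathbb E_{\mu_i}[Y\mid P]=g_i(\Gamma_P)+O(\eta_0)$,
$$c|\Gamma_P-\Gamma_{P'}|^2-C\eta_0^2\le\Theta(P,P')\le C_3\big(|\Gamma_P-\Gamma_{P'}|^2+\eta_0^2\big),$$
with constants independent of $\eta_0$. By Hoeffding's inequality, $|\hat\Theta-\Theta|\le\eta_0^2$ for all pairs, with probability exponentially close to one in $N$.

Choose $\Gamma_0\in\mathcal G$ such that $|\Gamma_{0,P}-\Gamma_{0,P'}|\le2\eta_0$ implies $\hat\Theta(P,P')\le(5C_3+1)\eta_0^2$. On the event above, $\Gamma$ itself qualifies. Let $\psi(u)=\Gamma_P$ for the first $P$ with $|\Gamma_{0,P}-u|\le\eta_0$. Then $|\Gamma-\psi(\Gamma_0)|\le C\eta_0$ almost everywhere, and Assumption 3(c) gives $\|\Gamma-\Gamma_0\|\le AC\eta_0$. Take $\eta_0=\delta/(AC)$. ∎

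## C Concentration Inequalities

**Lemma 4.** Inequality (1) holds for every bounded $F$.

*Proof.* Let $\Sigma$ be the sum of $F$ over all tuples, let $\iota_{iB}$ indicate that task $i$ supplies a tuple for $B$, and put $m_{iB}=\mathbb E_{iB}e^{tF}$. Conditional independence gives
$$\mathbb Ee^{t\Sigma}=\mathbb E\prod_{i,B}m_{iB}^{\iota_{iB}} .$$
Each $\iota_{iB}$ is an increasing function of one multinomial count. Multinomial counts are negatively associated [9]. In particular, for nonnegative functions of distinct counts that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations.

Separate the factors with $m_{iB}\ge1$ from the others by Cauchy–Schwarz, and apply this property to each group. Since $m_{iB}^2\le\mathbb E_{iB}e^{2tF}$, for $|t|\,\|F\|_\infty\le1/2$ we obtain
$$\log\mathbb Ee^{t\Sigma}\le\frac12\sum_{i,B}p_{iB}\,\mathbb E_{iB}\big(e^{2tF}-1\big)\le t\,\mathbb E\Sigma+2t^2Nh^{-s}\,\bar{\mathbb E}F^2 .$$
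Chernoff's method and $h^{-s}\asymp n$ give (1). ∎
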